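# Screening Without Conditioning: The Function-Value Complexity of Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a Lipschitz convex function on $\mathbb{R}^d$ from exact function values, when some minimizer lies in a known ball and has at most $\tau$ nonzeros, at unknown positions. Linear rates for greedy coordinate descent degrade polynomially with the condition number. Methods that are free of conditioning use about $d^2$ values. We show that a randomized algorithm needs only $\tilde O(d\tau)$ values. It requires no smoothness, strong convexity or nondegeneracy, and its dependence on the accuracy is polylogarithmic. We also show that, on nonsmooth functions at relative accuracy $d^{-2}$, every randomized algorithm needs $\tilde\Omega(d\tau)$ values. The upper bound is a special case of a general theorem: for any convex function and any list of $N$ points, $\tilde O(d\log N)$ values suffice to find a point that is nearly as good as the best one on the list. These bounds count queries only. The internal computation of the algorithm is exponential in $\tau$.

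## 1 Introduction

Greedy coordinate descent (GCD) is a standard method for

$$\min_{x\in\mathbb{R}^d}\; F(x):=f(x)+g(x),\tag{1}$$

where $f$ is smooth and convex, and $g$ is a 1-norm penalty or a non-negative constraint. [Fang et al., 2020] attribute its speed on sparse problems to screening: the iterates stay in a small working set $W$, and $|W|$ takes the place of $d$ in the convergence rate.

That explanation has two costs. It needs strong convexity, and its iteration bound is proportional to the condition number $\kappa$. In addition, every greedy selection reads all $d$ partial derivatives. This leaves a more basic question open. *If every number read from the objective is charged, and nothing is assumed about conditioning, how much does a sparse solution help?*

We answer this question, up to logarithmic factors, for the oracle that returns one function value per query.

| Method | Assumptions besides convexity | Numbers read |
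|---|---|---|
| GCD [Fang et al., 2020] | smooth, strongly convex | $\tilde O(d\lvert W\rvert\kappa)$ partial derivatives |
| Accelerated random coordinate descent [Allen-Zhu et al., 2016] | smooth, strongly convex | $\tilde O(d\sqrt\kappa)$ partial derivatives |
| [Protasov, 1996, Lee et al., 2018] | Lipschitz, bounded minimizer | $\tilde O(d^2)$ values |
| **Corollary 6** | Lipschitz, bounded $\tau$-sparse minimizer | $\tilde O(d\tau)$ values |
| **Theorem 8** | the same, at relative accuracy $d^{-2}$ | $\tilde\Omega(d\tau)$ values |

Trying every support costs about $d^\tau$ values. To our knowledge, no bound that is subquadratic in $d$ and polylogarithmic in the accuracy was known for this class, even for $\tau=2$.

A natural approach is to keep a list of sparse candidates and discard them with cutting planes. The obstacle is that a cut may remove only a $1/d$ fraction of the list, while computing it takes about $d$ values. In fact, $\Omega(d)$ subgradients can be necessary even when $\tau=1$ (Proposition 9).

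Our main observation is that **a cut that removes few candidates is cheap to learn**. After a suitable change of coordinates, a sketched greedy rule removes some fraction $p$ of the list using $\tilde O(pd)$ values. The function decides $p$, but the cost per unit of progress is always $\tilde O(d)$.

Our contributions are as follows.

- For any convex $F$ and any finite list $X$, we find a point with value at most $\min_XF+\varepsilon$ using $\tilde O(d\log|X|)$ values (Theorem 5).
- We deduce the bound $\tilde O(d\tau)$ for Lipschitz functions with a bounded sparse minimizer, and for problem (1). The condition number enters only through logarithms (Corollaries 6 and 7).
- We prove a matching lower bound for randomized algorithms on the nonsmooth class, for every $1\le\tau\le d$ (Theorem 8).

These are results on black-box complexity. They do not give a faster solver for an explicitly given Lasso problem, where one value costs about as much as one gradient.

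## 2 Related Work

**Greedy selection.** The Gauss–Southwell rule is analyzed by [Nutini et al., 2015], its composite version by [Karimireddy et al., 2019], and its screening behavior by [Fang et al., 2020]. [Dhillon et al., 2011] reduce the cost of selection by nearest-neighbor search.

**Derivative-free sparse optimization.** Several methods have a mild dependence on $d$ [Wang et al., 2018, Cai et al., 2022, de Vazelhes et al., 2022]. Their bounds are polynomial in $1/\varepsilon$ or in a condition number, and some assume sparse or compressible gradients. [Dorn, 2026] studies sparse gradient residuals. We assume sparsity only of a minimizer. The closest result in spirit is that of [Graur et al., 2023], who minimize a submodular set function with a $\tau$-sparse minimizer in $\tilde O(d\operatorname{poly}(\tau))$ evaluations. Their method relies on submodularity.

**Lower bounds.** The classical theory is due to [Nemirovski and Yudin, 1983]. Without sparsity, nearly quadratic lower bounds for exact values appear in the preprints [Kerger, 2026, Zhang et al., 2026]. The second bounds the size of a posterior mean, as we do in Appendix G. We cite these two preprints from memory and do not rely on them. We do not claim the dense case of Theorem 8 as new.

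**Tools.** Radial isotropic position goes back to [Tyler, 1987, Barthe, 1998, Forster, 2002]. [Hopkins et al., 2020] use it, with a reduction to a heavy subspace, to label $N$ points by one fixed halfspace in $\tilde O(d\log N)$ queries. Here the halfspace changes in every round, and learning each one fully would be too expensive. Our selection rule is an analogue, for tight frames, of heavy-hitter sketches with 1-norm error [Cormode and Muthukrishnan, 2005]. Taking finite differences at a randomly perturbed point follows [Lee et al., 2018].

## 3 Problem Statement

An algorithm chooses points of $\mathbb{R}^d$ adaptively and receives the exact value of a convex function $F:\mathbb{R}^d\to\mathbb{R}$ at each. It may use randomness and unlimited real arithmetic. Throughout, $d\ge2$ and $\|\cdot\|$ is the 2-norm.

Let $\mathcal C(d,\tau,G,R)$ be the class of $G$-Lipschitz convex functions that have a minimizer $x^*$ with $\|x^*\|_0\le\tau$ and $\|x^*\|\le R$. The minimizer need not be unique.

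Let $\mathcal Q(d,\tau,G,R,\varepsilon)$ be the smallest query budget with which some algorithm, on every function in this class, returns $x$ with $F(x)\le F(x^*)+\varepsilon$ with probability at least $2/3$. The parameters are known to the algorithm, and its output need not be sparse. By rescaling, $\mathcal Q$ depends on $G,R,\varepsilon$ only through the relative accuracy $\varepsilon/(GR)$.

## 4 A Sketched Greedy Screening Rule

Fix a list $X\subset\mathbb{R}^d$ of $N\ge3$ candidates, an accuracy $\varepsilon>0$ and a failure probability $\delta\le1/2$. Set

$$n=d+1,\qquad H=1+\ln N,\qquad J=\log_2(2048n),\qquad K=1024\,nJ,$$

$$\zeta=\frac1{Kn^2},\qquad \eta=\frac{\delta\zeta}{4JKH},\qquad \Lambda=\lceil C_0\ln(2/\eta)\rceil,$$

where $C_0$ is the absolute constant of Appendix A. We write $\operatorname{avg}$ for the uniform average over $u\in Y$, where $Y$ is the set of candidates under consideration.

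### 4.1 Choosing the query point

Lift each candidate to $\hat u=(u,1)\in\mathbb{R}^n$. The following lemma is known. We include a proof for completeness.

**Lemma 1.** *For every nonempty $S\subseteq X$ there are a subspace $V\subseteq\mathbb{R}^n$ of dimension $r\ge1$ and a linear isomorphism $U:V\to\mathbb{R}^r$ with the following property. Put*

$$Y=\{u\in S:\hat u\in V\},\qquad c_u=1/\|U\hat u\|,\qquad v_u=c_uU\hat u.$$

*Then $|Y|\ge(r/n)|S|$ and $\operatorname{avg}v_uv_u^\top=I/r$.*

Define the *center*

$$z=\frac{\operatorname{avg}c_uu}{\operatorname{avg}c_u}\in\operatorname{conv}X.$$

Define a linear map $D:\mathbb{R}^r\to\mathbb{R}^d$ by $Dw=q-tz$, where $(q,t)=U^{-1}w\in\mathbb{R}^d\times\mathbb{R}$. Then $Dv_u=c_u(u-z)$. For any $s\in\mathbb{R}^d$, the vector $b=D^\top s$ therefore satisfies

$$\langle b,v_u\rangle=c_u\langle s,u-z\rangle,\qquad \operatorname{avg}\langle b,v_u\rangle=0.\tag{2}$$

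We call $\langle b,v_u\rangle$ the *score* of $u$. If $s$ is a subgradient at $z$, a candidate with a non-negative score is no better than $z$.

A linear measurement $\langle b,w\rangle=\langle s,Dw\rangle$ can be approximated by a finite difference. The next lemma makes this precise for nonsmooth $F$.

**Lemma 2.** *With $2d+1$ queries one can compute a bound $\bar G>0$ on the norms of all subgradients of $F$ on $\operatorname{conv}X+[-1,1]^d$.*

*Let $\alpha=\min\{1/4,\ \varepsilon/(4\bar G\sqrt d)\}$, let $z\in\operatorname{conv}X$, and let $z'$ be uniform in $z+[-\alpha,\alpha]^d$.*

*(a) If $F(z)>F(u)+\varepsilon$, then $\langle s,u-z\rangle<-\varepsilon/2$ for all $s\in\partial F(z')$.*

*(b) For any finite $P\subset\mathbb{R}^d$ and any $\gamma>0$, one can compute $h>0$ such that, with probability at least $1-\eta$,*

$$\left|\frac{F(z'+hp)-F(z')}{h}-\langle s,p\rangle\right|\le\gamma\qquad\forall p\in P,\ \forall s\in\partial F(z').$$

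### 4.2 The selection rule

The Gauss–Southwell rule computes every score and selects the largest. The rule below estimates the scores from a sketch. It doubles the sketch until the candidates with large scores are numerous enough to pay for it. Write $\operatorname{soft}_\sigma(t)=\operatorname{sign}(t)(|t|-\sigma)_+$.

**Selection rule 3** (Sketched greedy rule). *The inputs are $(v_u)_{u\in Y}$, a tolerance $\gamma>0$ and a measurement procedure $\phi:\{\pm1\}^r\to\mathbb{R}$. Set $\hat b=0$. For each $k=1,2,4,\dots$ with $k<1024r$:*

1. *Draw $k\Lambda$ independent uniform sign vectors $w_j$, and set $\rho_j=\phi(w_j)-\langle\hat b,w_j\rangle$.*
2. *Compute estimated scores and a threshold:*
$$\hat\xi_u=\Big\langle\hat b+\frac1{k\Lambda}\sum_j\rho_jw_j,\ v_u\Big\rangle,\qquad \sigma=\frac1{\sqrt k}\Big(\frac1{k\Lambda}\sum_j\rho_j^2\Big)^{1/2}+2\gamma\sqrt r.$$
3. *Let $E=\{u\in Y:\hat\xi_u>\sigma\}$. If $|E|/|Y|\ge k/(1024rJ)$, return $E$.*
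4. *Otherwise set $\hat b=r\operatorname{avg}\big[\operatorname{soft}_\sigma(\hat\xi_u)\,v_u\big]$.*

*If the loop ends without returning, return $E=Y$.*

Let $k$ be the last level executed. By construction, the rule makes fewer than $2k\Lambda$ measurements, and its output satisfies

$$|E|/|Y|\ge k/(1024rJ).\tag{3}$$

The main technical step is to show that the rule is safe.

**Lemma 4.** *Let $r\le n$, and let the $v_u$ be unit vectors with $\operatorname{avg}v_uv_u^\top=I/r$. Suppose that $b\in\mathbb{R}^r$ satisfies*

$$\operatorname{avg}\langle b,v_u\rangle=0,\qquad\|b\|\ge200n^2\gamma,\qquad|\phi(w)-\langle b,w\rangle|\le\gamma\quad\forall w\in\{\pm1\}^r.$$

*Then any fixed $u^\circ\in Y$ with $\langle b,v_{u^\circ}\rangle\le0$ belongs to the returned set with probability at most $3J\eta/\zeta$.*

### 4.3 The algorithm and its complexity

**Algorithm 1** (Greedy screening). Compute $\bar G$ and set $S=X$. While $S\neq\emptyset$:

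1. Compute $Y$, $(c_u)$, $(v_u)$, $z$ and $D$ as in Section 4.1. Query $F(z)$.
2. Set $\gamma=\varepsilon\min_{u\in Y}c_u/(400n^2)$. Obtain $z'$ and $h$ from Lemma 2 with $P=\{Dw:w\in\{\pm1\}^r\}$. Query $F(z')$.
3. Run selection rule 3 with $\phi(w)=(F(z'+hDw)-F(z'))/h$, and remove its output from $S$.

Return the center $z$ with the smallest value.

**Theorem 5.** *Let $F:\mathbb{R}^d\to\mathbb{R}$ be any convex function. Algorithm 1 makes at most*

$$2d+1+4K\Lambda H=O\Big(d\log N\cdot\log d\cdot\log\frac{d\log N}{\delta}\Big)$$

*queries. It returns a point $x\in\operatorname{conv}X$ that satisfies $F(x)\le\min_{u\in X}F(u)+\varepsilon$ with probability at least $1-\delta$.*

The query bound depends neither on $\varepsilon$ nor on $F$. Taking $X$ to be a grid of sparse vectors gives the following corollaries.

**Corollary 6.** *Let $F\in\mathcal C(d,\tau,G,R)$, $\varepsilon\le GR$ and $\ell=\log(dGR/\varepsilon)$. With probability at least $1-\delta$, an $\varepsilon$-optimal point can be found using*

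$$O\big(d\tau\,\ell\,\log d\,\log(d\ell/\delta)\big)\tag{4}$$

*function values.*

**Corollary 7.** *In problem (1), let $f:\mathbb{R}^d\to\mathbb{R}$ be convex and coordinate-wise $L$-smooth. Let $g$ be $\lambda\|\cdot\|_1$ with $\lambda\ge0$, or the indicator of $\{x\ge0\}$. Suppose that some minimizer $x^*$ is $\tau$-sparse with $\|x^*\|\le R$, and let $\varepsilon\le LR^2$.*

*Then, with probability at least $1-\delta$, a feasible $\varepsilon$-optimal point can be found using the number of values of $f$ in Eq. (4), with $\ell=\log(dLR^2/\varepsilon)$. If $f$ is also $\mu$-strongly convex, keeping the $\tau$ largest-magnitude entries of that point gives a $\tau$-sparse vector within distance $2\sqrt{2\varepsilon/\mu}$ of $x^*$.*

In the strongly convex case one may take $R^2=2\Delta_0/\mu$ for any known bound $\Delta_0\ge F(0)-F(x^*)$. The condition number $\kappa=L/\mu$ then appears only inside $\ell$.

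Theorem 5 applies to other structures as well. For example, suppose that a convex function of $p\times p$ matrices is minimized at a permutation matrix. Then $\log N\le p\log p$, so $\tilde O(p^3)$ values suffice, compared with $\tilde O(p^4)$ for general methods.

## 5 Lower Bounds

**Theorem 8.** *There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$, $1\le\tau\le d$ and $\varepsilon\le GR/d^2$,*

$$\mathcal Q(d,\tau,G,R,\varepsilon)\ge c\,\frac{d\tau}{\log^3d}.$$

Combining this with Corollary 6, for every fixed $C\ge2$ and $\varepsilon=GR/d^C$ we obtain

$$\Omega\big(d\tau/\log^3d\big)\le\mathcal Q\le O\big(d\tau\log^3d\big).$$

The hard function hides one slightly biased column in a Gaussian matrix with about $\tau$ rows. A value query reveals one linear equation in one row, together with inequalities in the other rows. We show that the inequalities help by at most a logarithmic factor.

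The next result uses a standard type of construction. It explains why Algorithm 1 avoids computing whole subgradients.

**Proposition 9.** *Suppose that each query returns the value and a subgradient chosen by the oracle. For $d\ge16$ and $\varepsilon\le GR/d^2$, any randomized algorithm that succeeds with probability $2/3$ on $\mathcal C(d,1,G,R)$ needs at least $2d/3-1$ queries.*

A method that sees $F$ only through such an oracle therefore reads $\Omega(d^2)$ numbers, even for a 1-sparse solution. For fixed $\tau$ and $\varepsilon=GR/d^C$, function values alone match the query complexity of this first-order oracle up to logarithmic factors.

## 6 Conclusions

For Lipschitz convex functions at high accuracy, a $\tau$-sparse minimizer reduces the function-value complexity from about $d^2$ to about $d\tau$. No conditioning or margin assumption is needed for this saving, and no larger saving is possible beyond logarithmic factors.

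Three questions remain open. First, Algorithm 1 maintains a list whose size is exponential in $\tau$, and we do not know whether the same query bound is attainable in polynomial time. Second, our lower bound uses nonsmooth functions, so Corollary 7 may not be optimal for smooth $f$. Third, our analysis uses exact values and does not cover stochastic noise.

## References

[Allen-Zhu et al., 2016] Allen-Zhu, Z., Qu, Z., Richtárik, P., and Yuan, Y. (2016). Even faster accelerated coordinate descent using non-uniform sampling. In *ICML*.

[Barthe, 1998] Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134.

[Cai et al., 2022] Cai, H., McKenzie, D., Yin, W., and Zhang, Z. (2022). Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM Journal on Optimization*, 32.

[Cormode and Muthukrishnan, 2005] Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: The count-min sketch and its applications. *Journal of Algorithms*, 55.

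[de Vazelhes et al., 2022] de Vazelhes, W., Zhang, H., Wu, H., Yuan, X.-T., and Gu, B. (2022). Zeroth-order hard-thresholding: Gradient error vs. expansivity. In *NeurIPS*.

[Dhillon et al., 2011] Dhillon, I. S., Ravikumar, P., and Tewari, A. (2011). Nearest neighbor based greedy coordinate descent. In *NIPS*.

[Dorn, 2026] Dorn, Y. (2026). The query complexity of unknown sparse gradient residuals. arXiv:2611.16638.

[Fang et al., 2020] Fang, H., Fan, Z., Sun, Y., and Friedlander, M. P. (2020). Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization. In *AISTATS*, PMLR 108:434–444.

[Forster, 2002] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65.

[Graur et al., 2023] Graur, A., Jiang, H., and Sidford, A. (2023). Sparse submodular function minimization. In *FOCS*.

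[Hopkins et al., 2020] Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2020). Point location and active learning: Learning partitions almost optimally. In *FOCS*.

[Karimireddy et al., 2019] Karimireddy, S. P., Koloskova, A., Stich, S. U., and Jaggi, M. (2019). Efficient greedy coordinate descent for composite problems. In *AISTATS*.

[Kerger, 2026] Kerger, P. (2026). Closing the oracle-complexity gap in derivative-free convex optimization. Preprint; bibliographic details unverified.

[Lee et al., 2018] Lee, Y. T., Sidford, A., and Vempala, S. S. (2018). Efficient convex optimization with membership oracles. In *COLT*.

[Nemirovski and Yudin, 1983] Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[Nutini et al., 2015] Nutini, J., Schmidt, M., Laradji, I. H., Friedlander, M. P., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *ICML*.

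[Protasov, 1996] Protasov, V. Yu. (1996). Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59.

[Tyler, 1987] Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15.

[Vershynin, 2018] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[Wang et al., 2018] Wang, Y., Du, S., Balakrishnan, S., and Singh, A. (2018). Stochastic zeroth-order optimization in high dimensions. In *AISTATS*.

[Zhang et al., 2026] Zhang, H., et al. (2026). Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. Preprint; bibliographic details unverified.

# Appendix

## A Preliminaries

We use three standard facts.

**Sign sketches.** Let $e,v\in\mathbb{R}^r$ with $\|v\|=1$, and let $w$ be a uniform sign vector. The product $\langle e,w\rangle\langle w,v\rangle$ has mean $\langle e,v\rangle$ and sub-exponential norm $O(\|e\|)$. By Bernstein's inequality [Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1], there is an absolute constant $C_0$ such that, for $k\ge1$ and $\Lambda\ge C_0\ln(2/\eta)$,

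$$\Big|\frac1{k\Lambda}\sum_{j=1}^{k\Lambda}\langle e,w_j\rangle\langle w_j,v\rangle-\langle e,v\rangle\Big|\le\frac{\|e\|}{4\sqrt k}\tag{5}$$

with probability at least $1-\eta$.

**Soft thresholding.** For all real $\xi,\hat\xi$ and all $\sigma\ge0$,

$$|\operatorname{soft}_\sigma(\hat\xi)-\xi|\le\min\{|\xi|,2\sigma\}+(|\hat\xi-\xi|-\sigma)_+.\tag{6}$$

To see this, suppose that $\xi\ge0$ and $|\hat\xi-\xi|\le\sigma$. Then $\operatorname{soft}_\sigma(\hat\xi)\in[(\xi-2\sigma)_+,\xi]$. The other cases follow because $\operatorname{soft}_\sigma$ is odd and 1-Lipschitz.

**Conditioned Gaussians.** If $Z$ is a standard Gaussian vector and $\mathcal E$ is an event of probability $p>0$, then

$$\|\mathbb E[Z\mid\mathcal E]\|^2\le2\ln(1/p).\tag{7}$$

Indeed, with $\nu=\mathbb E[Z\mid\mathcal E]$, Jensen's inequality gives $e^{\|\nu\|^2}\le\mathbb E[e^{\langle\nu,Z\rangle}\mid\mathcal E]\le e^{\|\nu\|^2/2}/p$.

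## B Proof of Lemma 1

*Proof.* Call a nonzero subspace $V$ *heavy* if it contains at least a fraction $\dim(V)/n$ of the lifted points of $S$. The whole space is heavy. Let $V$ be a heavy subspace of least dimension $r$, so that $|Y|\ge(r/n)|S|$. A proper nonzero subspace $V'\subset V$ is not heavy. It therefore contains less than a fraction $\dim(V')/r$ of the lifted points of $Y$.

Identify $V$ with $\mathbb{R}^r$. The case $r=1$ is immediate. For $r\ge2$, consider

$$\Psi(B)=\operatorname{avg}\ln(\hat u^\top B\hat u)$$

over positive definite matrices $B$ with determinant one. Write the eigenvalues of $B$ as $e^{\lambda_1}\ge\dots\ge e^{\lambda_r}$.

First, we show that $\Psi$ attains its minimum. Take any sequence with $\lambda_1-\lambda_r\to\infty$, and pass to a subsequence whose eigenbases converge to $(o_1,\dots,o_r)$. Let $j(u)$ be the first index with $\langle\hat u,o_j\rangle\ne0$. Along the subsequence, $\ln(\hat u^\top B\hat u)\ge\lambda_{j(u)}-O(1)$.

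For $j<r$, let $\pi_j$ be the fraction of $u\in Y$ with $j(u)\le j$. The remaining points lie in a subspace of dimension $r-j$, so $\pi_j>j/r$. Using $\sum_j\lambda_j=0$,

$$\operatorname{avg}\lambda_{j(u)}=\sum_{j<r}(\pi_j-j/r)(\lambda_j-\lambda_{j+1})\to\infty.$$

Hence the sublevel sets of $\Psi$ are compact, and a minimizer $B$ exists.

Second, set $U=B^{1/2}$. Differentiating $\Psi(Ue^{tZ}U)$ at $t=0$ gives $\operatorname{avg}v_u^\top Zv_u=0$ for every symmetric traceless $Z$. Thus $\operatorname{avg}v_uv_u^\top$ is a multiple of the identity. Its trace is one, so it equals $I/r$. □

## C Proof of Lemma 2

*Proof.* Choose $t$ so that the 1-norm ball of radius $t$ contains $\operatorname{conv}X+[-2,2]^d$. Query $F(0)$ and all $F(\pm te_i)$, and let $F_{\max}$ be the largest of the latter values. By convexity, $2F(0)-F_{\max}\le F\le F_{\max}$ on this ball. For $x\in\operatorname{conv}X+[-1,1]^d$ and nonzero $s\in\partial F(x)$,

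$$\|s\|\le F(x+s/\|s\|)-F(x)\le2(F_{\max}-F(0)).$$

We may therefore take $\bar G=1+2(F_{\max}-F(0))$.

For (a), we have

$$\langle s,u-z\rangle\overset{\text{(i)}}{\le}F(u)-F(z')+\bar G\|z'-z\|\le F(u)-F(z)+2\bar G\|z'-z\|\overset{\text{(ii)}}{<}-\frac\varepsilon2,$$

where (i) is the subgradient inequality at $z'$, and (ii) uses $\|z'-z\|\le\alpha\sqrt d$.

For (b), fix $p\in P$ and take $h$ with $h\|p\|_\infty\le1/4$. Put $\psi(x)=(F(x+hp)-F(x))/h$. By convexity,

$$\psi(z'-hp)\le\langle s,p\rangle\le\psi(z')\qquad\forall s\in\partial F(z').$$

We have $|\psi|\le\bar G\|p\|$ on $z+[-\frac12,\frac12]^d$. The laws of $z'$ and $z'-hp$ are within total variation distance $h\|p\|_1/(2\alpha)$. Hence

$$\mathbb E\big[\psi(z')-\psi(z'-hp)\big]\le\bar Gh\|p\|\,\|p\|_1/\alpha.$$

Choose $h$ so that the right side is at most $\gamma\eta/|P|$ for every $p\in P$. Markov's inequality and a union bound complete the proof. □

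## D Proof of Lemma 4

*Proof.* Define

$$\xi_u=\langle b,v_u\rangle,\qquad\beta=\operatorname{avg}|\xi_u|,\qquad t_k=64r\beta/k.$$

Since $|\xi_u|\le\|b\|$, we have $\|b\|^2/r=\operatorname{avg}\xi_u^2\le\|b\|\beta$. Every level has $k<1024r$, so $t_k>\beta/16$. Together with the assumption on $\gamma$, these give

$$\|b\|\le r\beta,\qquad\gamma\sqrt r\le\beta/200\le0.08\,t_k.\tag{8}$$

**Good levels.** At the start of level $k$, let $e=b-\hat b$. This vector is independent of the signs drawn at that level. Call $u$ *accurate* if Eq. (5) holds with $v=v_u$. Call the level *good* if all of the following hold:

- $u^\circ$ is accurate;
- at most a fraction $\zeta$ of $Y$ is inaccurate;
- Eq. (5) holds with $v=e/\|e\|$, or $e=0$.

By Eq. (5) and Markov's inequality, a level fails to be good with conditional probability at most $2\eta+\eta/\zeta\le3\eta/\zeta$. There are at most $J$ levels. It therefore suffices to show that $u^\circ$ is not returned when every executed level is good.

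At a good level, the mean of the $\langle e,w_j\rangle^2$ lies in $[\frac34\|e\|^2,\frac54\|e\|^2]$. Also $|\rho_j-\langle e,w_j\rangle|\le\gamma$. So the root mean square of the $\rho_j$ lies in $[0.86\|e\|-\gamma,\ 1.12\|e\|+\gamma]$, and

$$\frac{\|e\|}{4\sqrt k}+\gamma\sqrt r\le\sigma\le\frac{1.12\|e\|}{\sqrt k}+3\gamma\sqrt r.\tag{9}$$

Since $\|w_j\|=\sqrt r$, the measurement errors change $\hat\xi_u$ by at most $\gamma\sqrt r$. Also $|\langle e,w_j\rangle\langle w_j,v_u\rangle|\le r\|e\|$. Hence

$$|\hat\xi_u-\xi_u|\le\begin{cases}\sigma&\text{if $u$ is accurate},\\ \sigma+2r\|e\|&\text{for every }u.\end{cases}\tag{10}$$

In particular $\hat\xi_{u^\circ}\le\sigma$, so step 3 never returns $u^\circ$. It remains to show that step 3 returns at some level.

**The threshold decreases.** We show by induction that, at every executed level,

$$\|e\|^2\le16r\beta t_k=kt_k^2/4\qquad\text{and}\qquad\sigma\le t_k.\tag{11}$$

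The first inequality implies the second, because Eqs. (8) and (9) then give $\sigma\le0.56t_k+0.24t_k$. At $k=1$ we have $e=b$, and the first inequality follows from Eq. (8).

Suppose that Eq. (11) holds at level $k$, and let $e'$ be the error after step 4. Isotropy gives $b=r\operatorname{avg}\xi_uv_u$, so

$$e'=r\operatorname{avg}\big[(\xi_u-\operatorname{soft}_\sigma(\hat\xi_u))\,v_u\big].$$

It follows that

$$\begin{aligned}\|e'\|&\overset{\text{(i)}}{\le}\sqrt r\,\Big(\operatorname{avg}\big(\xi_u-\operatorname{soft}_\sigma(\hat\xi_u)\big)^2\Big)^{1/2}\\&\overset{\text{(ii)}}{\le}\sqrt r\,\Big(\sqrt{2\sigma\beta}+2r\|e\|\sqrt\zeta\Big)\\&\overset{\text{(iii)}}{\le}\big(\sqrt2+\tfrac14\big)\sqrt{r\beta t_k}.\end{aligned}$$

Here (i) follows by pairing with a unit vector $o$ and applying Cauchy–Schwarz with $\operatorname{avg}\langle o,v_u\rangle^2=1/r$. Step (ii) follows from Eqs. (6) and (10) and from $\min\{|\xi|,2\sigma\}^2\le2\sigma|\xi|$. Step (iii) uses Eq. (11) and $\zeta\le1/(1024r^3)$.

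Thus $\|e'\|^2\le8r\beta t_k=16r\beta t_{2k}$, which completes the induction.

**Some level returns.** The scores have mean zero, so $\operatorname{avg}(\xi_u)_+=\beta/2$. Let $\pi(t)$ be the fraction of $u\in Y$ with $\xi_u>t$.

The last possible level has $k\ge512r$, and hence $2t_k\le\beta/4$. The first level has $2t_1\ge\max_u\xi_u$, by Eq. (8). Since $\pi$ is non-increasing, summing over all possible levels gives

$$\frac\beta2=\int_0^\infty\pi(t)\,dt\le\frac\beta4+\sum_k\int_{2t_k}^{4t_k}\pi(t)\,dt\le\frac\beta4+\sum_k2t_k\,\pi(2t_k).$$

So some level $k$ satisfies

$$\pi(2t_k)\ge\frac{\beta}{8Jt_k}=\frac{k}{512rJ}.$$

Suppose that the rule reaches this level. By Eqs. (10) and (11), every accurate $u$ with $\xi_u>2t_k$ has $\hat\xi_u>\sigma$. Hence

$$\frac{|E|}{|Y|}\ge\frac k{512rJ}-\zeta\ge\frac k{1024rJ},$$

and step 3 returns. □

## E Proof of Theorem 5

*Proof.* First, we count queries. Consider a round whose last level is $k$, and let $p=|E|/|S|$ be the fraction that it removes. Lemma 1 and Eq. (3) give

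$$p\ge\frac rn\cdot\frac k{1024rJ}=\frac kK.$$

The round makes at most $2+2k\Lambda\le4K\Lambda p$ queries.

Charge each removed candidate $1/|S|$, where $S$ is the list at the start of its round. This shows that

$$\sum_{\text{rounds}}p\le1+\frac12+\dots+\frac1N\le H.$$

So there are at most $KH$ rounds, and together they make at most $4K\Lambda H$ queries. Computing $\bar G$ takes another $2d+1$.

Second, we prove correctness. Fix $u^\circ\in\arg\min_XF$ and condition on the history before a round. Suppose that the center of this round has $F(z)>F(u^\circ)+\varepsilon$. If $u^\circ\notin Y$, the round cannot remove it.

If $u^\circ\in Y$, take $s\in\partial F(z')$ and set $b=D^\top s$. By Eq. (2) and Lemma 2(a), the scores have mean zero and

$$\langle b,v_{u^\circ}\rangle<-c_{u^\circ}\varepsilon/2\le-200n^2\gamma.$$

In particular $\|b\|\ge200n^2\gamma$. By Lemma 2(b), the remaining hypothesis of Lemma 4 holds with probability at least $1-\eta$ over $z'$. The round therefore removes $u^\circ$ with probability at most

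$$\eta+3J\eta/\zeta\le\delta/(KH).$$

By a union bound, with probability at least $1-\delta$, no round with $F(z)>F(u^\circ)+\varepsilon$ removes $u^\circ$. Every candidate is eventually removed. On this event, some center must satisfy $F(z)\le F(u^\circ)+\varepsilon$. □

## F Proof of Corollaries 6 and 7

*Proof.* For a mesh size $a>0$, let $X$ consist of the $\tau$-sparse points of $a\mathbb Z^d$ with norm at most $R$. Then

$$|X|\le d^\tau(1+2R/a)^\tau.$$

Rounding each entry of $x^*$ toward zero gives a point $u\in X$ with $\|u-x^*\|\le a\sqrt\tau$ and $\|u-x^*\|_1\le a\tau$.

For Corollary 6, take $a=\varepsilon/(2G\sqrt\tau)$. Then $F(u)\le F(x^*)+\varepsilon/2$ and $\log|X|=O(\tau\ell)$. Apply Theorem 5 with accuracy $\varepsilon/2$.

For Corollary 7, note that $x+p$ is a convex combination of the points $x+\operatorname{sign}(p_i)\|p\|_1e_i$, with weights $|p_i|/\|p\|_1$. Convexity and coordinate-wise smoothness therefore give

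$$f(x+p)\le f(x)+\langle\nabla f(x),p\rangle+\tfrac L2\|p\|_1^2.$$

The rounding changes only nonzero entries of $x^*$ and crosses no sign. The optimality condition at $x^*$ thus gives $g(u)-g(x^*)=-\langle\nabla f(x^*),u-x^*\rangle$. Hence $F(u)-F(x^*)\le La^2\tau^2/2$.

Take $a=\sqrt{\varepsilon/L}/\tau$ and apply Theorem 5 with accuracy $\varepsilon/2$. For the non-negative constraint, apply it to $f$ and to the non-negative points of $X$. The output lies in their convex hull, so it is feasible.

Finally, under strong convexity the output $x$ satisfies $\|x-x^*\|\le\sqrt{2\varepsilon/\mu}$. Its best $\tau$-sparse approximation is at least as close to $x$ as $x^*$ is. The triangle inequality completes the proof. □

## G Proof of Theorem 8

*Proof.* Let $C_1$ be a large absolute constant. Set $m=\min\{\tau,\lfloor d/2\rfloor\}$ if $\tau\ge C_1\ln^2d$, and $m=1$ otherwise. Put

$$q=d-m,\qquad\omega=2\sqrt{(\ln d)/m},\qquad\theta=8\omega.$$

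**The hard functions.** Let $A\in\mathbb{R}^{m\times q}$ have rows $a_j$. For $(x,y)\in\mathbb{R}^q\times\mathbb{R}^m$, define the convex function

$$F_A(x,y)=\max_{j\in[m]}\{\langle a_j,x\rangle+y_j\}-\frac1m\sum_jy_j+16\omega(\|x\|_1-1)_+.$$

Under $\mathbb P_0$, the entries of $A$ are independent standard Gaussians. Under $\mathbb P_i$, for $i\in[q]$, we subtract $\theta$ from every entry of column $i$.

With probability $1-o(1)$, all the unshifted entries have magnitude at most $3\sqrt{\ln d}$, and all their column means have magnitude at most $\omega$. Assume this event under $\mathbb P_i$, and let $\bar a$ be the mean of the rows of $A$. A maximum is at least a mean, so

$$F_A(x,y)\ge\langle\bar a,x\rangle+16\omega(\|x\|_1-1)_+\ge\bar a_i.\tag{12}$$

The last step uses $\bar a_i\in[-9\omega,-7\omega]$ and $|\bar a_l|\le\omega$ for $l\neq i$.

Equality holds at $x=e_i$, $y_j=a_{1i}-a_{ji}$. This point has at most $m\le\tau$ nonzeros, and its norm is at most $R:=7\sqrt{d\ln d}$. The function is Lipschitz with constant $G:=52\sqrt{d\ln d}$. Hence $F_A\in\mathcal C(d,\tau,G,R)$. For large $d$ we have $GR/d^2\le\omega$.

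Let $(x,y)$ be $\omega$-optimal and write $t=\|x\|_1$. Combining Eq. (12) with $\langle\bar a,x\rangle\ge-8\omega x_i-\omega t$ gives

$$8x_i\ge6-t+16(t-1)_+>4t.$$

Thus $x_i>\|x\|_1/2$, so the output identifies $i$.

**Reduction to testing.** Suppose that an algorithm with budget $T$ succeeds with probability $2/3$. By fixing its randomness, we obtain a deterministic algorithm that identifies $i$ with probability at least $0.6$, averaged over $i\in[q]$.

We strengthen the oracle. At the query $(x^t,y^t)$, it returns both

$$V_t=\max_j\{\langle a_j,x^t\rangle+y^t_j\}$$

and the smallest maximizing index $I_t$. Let $\mathcal T$ be the transcript, and let $P_i$ be its law under $\mathbb P_i$.

Under $\mathbb P_0$, the average probability of naming $i$ is at most $1/q$. The average total variation distance between $P_0$ and $P_i$ is therefore at least $1/2$. Pinsker's and Jensen's inequalities give

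$$\frac1q\sum_{i=1}^q\mathrm{KL}(P_0\,\|\,P_i)\ge\frac12.\tag{13}$$

All expectations below are under $\mathbb P_0$. Let $M=\mathbb E[A\mid\mathcal T]$.

**A claim.** *The rows of $A$ are independent given $\mathcal T$, and*

$$\mathbb E\|M\|_F^2\le6T\ln(2m).\tag{14}$$

*If $m=1$, the conditional law of $A$ is Gaussian.*

Fix a sequence $\mathbf j=(j_1,\dots,j_T)\in[m]^T$. Consider the run in which query $t$ is answered by the value $\langle a_{j_t},x^t\rangle+y^t_{j_t}$ and the index $j_t$, whether or not that row is maximal. On inconsistent answers, extend the algorithm arbitrarily.

Let $\mathcal F_{\mathbf j}$ be the $\sigma$-field generated by this run. Let $\Pi_{\mathbf j}$ be the orthogonal projection of $\mathbb{R}^{m\times q}$ onto the span of the matrices $e_{j_t}(x^t)^\top$.

This run makes $T$ adaptive linear measurements of a standard Gaussian. Orthogonalizing them in order shows the following.

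- The matrix $\Pi_{\mathbf j}A$ is $\mathcal F_{\mathbf j}$-measurable, and $\|\Pi_{\mathbf j}A\|_F^2$ is stochastically dominated by $\chi^2_T$.
- Given $\mathcal F_{\mathbf j}$, the matrix $A-\Pi_{\mathbf j}A$ is standard Gaussian on the orthogonal complement. Its rows are independent, because each measurement involves only one row.

The true index sequence $I$ equals $\mathbf j$ exactly when, in this run,

$$\langle a_j,x^t\rangle+y_j^t\le V_t\qquad\forall t,\ \forall j,$$

with strict inequality for $j<j_t$. The quantities $x^t,y^t,V_t$ of this run are $\mathcal F_{\mathbf j}$-measurable. So, given $\mathcal F_{\mathbf j}$, the event $\{I=\mathbf j\}$ is an intersection of conditions on single rows. On this event, the law of $A$ given $\mathcal T$ is its law given $\mathcal F_{\mathbf j}$, conditioned on the event. This proves independence. For $m=1$ the event is certain, so the law is Gaussian.

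Let $p_{\mathbf j}=\mathbb P_0(I=\mathbf j\mid\mathcal F_{\mathbf j})$. Then

$$\begin{aligned}\mathbb E\|M\|_F^2&\overset{\text{(i)}}{\le}\mathbb E\max_{\mathbf j}\|\Pi_{\mathbf j}A\|_F^2+2\sum_{\mathbf j}\mathbb E\big[p_{\mathbf j}\ln(1/p_{\mathbf j})\big]\\&\overset{\text{(ii)}}{\le}4\ln\big(m^T2^{T/2}\big)+2T\ln m\\&\le6T\ln(2m).\end{aligned}$$

Here (i) follows from Eq. (7) and orthogonality. In (ii), the first term uses $\mathbb Ee^{\chi_T^2/4}=2^{T/2}$ and Jensen's inequality. The second uses the concavity of $p\ln(1/p)$ and the fact that $I$ has entropy at most $T\ln m$. This proves the claim.

**Back to the proof.** By conditional independence,

$$\frac{dP_i}{dP_0}=\prod_{j=1}^m\rho_{ji},\qquad\rho_{ji}=\mathbb E\big[e^{-\theta a_{ji}-\theta^2/2}\mid\mathcal T\big].$$

Hence $\mathrm{KL}(P_0\|P_i)=\sum_j\mathbb E[-\ln\rho_{ji}]$.

First, suppose that $m=1$. The conditional law of $a_{1i}$ is Gaussian, with mean $M_{1i}$ and some variance $v_i$. Therefore

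$$-\ln\rho_{1i}=\theta M_{1i}+\theta^2(1-v_i)/2.$$

By the law of total variance, the expectation of the right side is $\theta^2\,\mathbb EM_{1i}^2/2$. Eqs. (13) and (14) then give $T=\Omega(q/\theta^2)=\Omega(d/\ln d)$. Since $\tau<C_1\ln^2d$ in this case, the theorem follows.

Second, suppose that $m\ge C_1\ln^2d$, so that $\theta\le1$. Fix one entry $(j,i)$ and drop the subscripts. Write

$$e^{-\theta a-\theta^2/2}=1-\theta a+Z,\qquad\text{where}\quad\mathbb EZ^2=e^{\theta^2}-1-\theta^2\le\theta^4.$$

Since $\mathbb E\rho=1$, we have $\mathbb E[-\ln\rho]=\mathbb E[\rho-1-\ln\rho]$. If $\rho\ge1/2$, then

$$\rho-1-\ln\rho\le(\rho-1)^2\le2\theta^2M^2+2\,\mathbb E[Z^2\mid\mathcal T].$$

If $\rho<1/2$, then

$$\rho-1-\ln\rho\le\ln(1/\rho)\le\frac{\ln^4(1/\rho)}{\ln^32}\le\frac{\theta^4(|M|+1/2)^4}{\ln^32},$$

where the last step uses Jensen's inequality in the definition of $\rho$. Since $\mathbb EM^4\le3$, the last expression has expectation at most $33\theta^4$. Combining the two cases,

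$$\mathbb E[-\ln\rho_{ji}]\le2\theta^2\,\mathbb EM_{ji}^2+35\theta^4.$$

Summing over $j$, averaging over $i$, and applying Eqs. (13) and (14), we get

$$\frac12\le\frac{12\,\theta^2\,T\ln(2m)}{q}+35m\theta^4.$$

We have $m\theta^4=256^2(\ln^2d)/m$, so the last term is at most $1/4$ when $C_1$ is large enough. Therefore

$$T\ge\frac{q}{48\,\theta^2\ln(2m)}=\Omega\Big(\frac{d\tau}{\ln^2d}\Big),$$

which completes the proof. □

## H Proof of Proposition 9

*Proof.* For $i\in[d]$, let

$$F_i(x)=\max\Big\{\Big|1-\sum_lx_l\Big|,\ \max_{l\ne i}|x_l|\Big\}.$$

This function is minimized at $e_i$ and belongs to $\mathcal C(d,1,\sqrt d,1)$. Here $\varepsilon\le d^{-3/2}\le1/(4d)$. Any $\varepsilon$-optimal point thus has $|x_l|\le1/(4d)$ for $l\ne i$ and $x_i\ge3/4$, so it identifies $i$.

Define $F_0$ in the same way, with no coordinate omitted. Order the affine pieces of $F_0$, and let the oracle for each function return the gradient of its first maximal piece. At any query, the answers for $F_i$ and $F_0$ agree unless the piece chosen for $F_0$ is $\pm x_i$.

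A deterministic algorithm with $T$ queries therefore gives the same output on $F_i$ as on $F_0$, except for at most $T$ indices $i$. It succeeds for at most $T+1$ indices. Averaging over the randomness of the algorithm gives $(T+1)/d\ge2/3$. □
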